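\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mA}{\mathfrak{A}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Assumption}[Lemma]{Assumption}

\title{A Separating Curve for Dividend Maximization until Ruin\\ with a L\'evy Surplus under a Stochastic Interest Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study De Finetti's dividend problem, with unrestricted payouts until ruin, for a L\'evy surplus and a one-factor diffusion short rate with arbitrary correlation. An integrability condition is imposed, and driftless surpluses of bounded variation are excluded. We prove that there is a single curve $\alpha$ such that it is optimal to pay as little as possible subject to $r_t\le\alpha(X_t)$, where $r_t$ is the rate and $X_t$ the surplus. No condition on the shape of the claim distribution is needed. For an Ornstein-Uhlenbeck rate with positive long-term yield, $\alpha(x)$ converges as $x\to\infty$ to an explicit positive rate that does not depend on the surplus model. The curve need not be decreasing: even for exponential claims, it can happen that no rate-dependent barrier strategy is optimal.
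\end{abstract}

\noindent{\it 2010 Mathematics Subject Classification:} Primary 93E20; Secondary 91B30, 60G51

\section{Introduction}
In the problem of De Finetti \cite{definetti}, an insurance company chooses its dividends so as to maximize their expected discounted value up to ruin. For a constant interest rate, the shape of the solution depends on the surplus model. A barrier strategy is optimal for a Brownian surplus \cite{JS}, for exponential claims \cite{gerber}, and for spectrally negative L\'evy processes with a completely monotone jump density \cite{loeffen}. Other claim distributions may require several bands, see \cite{gerber}, \cite{azcue}, \cite{APP}.

Much less is known if the interest rate is stochastic. Rates driven by a finite Markov chain are treated in \cite{JiaPi}, \cite{soner}. A diffusion rate makes the problem two-dimensional. For an Ornstein-Uhlenbeck (OU) rate, the value function was identified as a viscosity solution of the Hamilton--Jacobi--Bellman (HJB) equation in \cite{eis15} for a Brownian surplus and in \cite{tian} for a compound Poisson surplus, but no optimal strategy was obtained. The most complete result known to us is due to Bandini, De Angelis, Ferrari and Gozzi \cite{bandini}. For a Brownian surplus and an independent Cox--Ingersoll--Ross (CIR) rate, they show that a barrier decreasing in the rate is optimal. Their method relies on a link with the optimal stopping of a reflected Brownian motion.

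Eisenberg, Kremsner and Steinicke \cite{EKS} avoid the difficulty by replacing the time of ruin with a horizon that does not depend on the strategy. For a Brownian surplus, bounded payout rates and a deterministic horizon, they find that one should pay exactly when the OU rate lies above an explicit curve $\alpha(t)$. For the original problem with ruin, they expect a barrier for the surplus that depends non-linearly on the rate.

In the present paper, we keep the time of ruin and show that the threshold for the rate holds in general, whereas the barrier for the surplus does not. The surplus may be any L\'evy process with integrable positive part, except a driftless process of bounded variation. The rate may be any one-factor diffusion satisfying Assumption \ref{A2}, with any correlation to the surplus. This includes OU rates with positive long-term yield and CIR rates under the Feller condition. We prove that there is a curve $\alpha$ such that it is optimal to pay the least amount of dividends for which
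\[
r_t\le\alpha(X_t)\quad\text{for all }t\ge0\;.
\]
For each initial capital, this is the only optimal strategy for all but countably many initial rates. The dividend bands belonging to the various interest rates are thus the sections of one region, the region above $\alpha$.

For the OU rate we obtain more. The curve is finite on $(0,\infty)$ and tends to an explicit rate $r^*>0$, which is the same for all surplus models. A barrier strategy would require $\alpha\ge r^*$. We show that this fails in the Cram\'er--Lundberg model with exponential claims, for every positive safety loading, once the claims are sufficiently large and rare.

The value function need not be concave, and we do not use the HJB equation. Instead, we combine the lattice structure of the strategies, in the spirit of \cite{topkis}, with an estimate for the cost of postponing dividends. Two further ideas are borrowed. Integrating by parts against the ratio of two discounting factors is taken from the comparative statics of Quah and Strulovici \cite{QS}. Splitting a monotone control into a family of stopping times is classical in singular control, see e.g.\ \cite{BK}. Our payouts are unrestricted, as in \cite{bandini}; bounded payout rates are not treated. We make no claim about the smoothness of the value function or the continuity of $\alpha$.

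Section \ref{sec:gen} proves existence and a comparison theorem without any Markov structure. In Section \ref{sec:levy}, we derive the separating curve and verify its optimality. Section \ref{sec:ou} is devoted to the OU rate.

\section{Dividend Maximization with a General Discounting Factor}\label{sec:gen}
Let $(\Omega,\mF,\{\mF_t\},\mP)$ satisfy the usual conditions. The income of the company is an adapted c\`adl\`ag process $L$ with $L_0=0$, and we write $\bar L_t:=\sup_{s\le t}L_s$. The interest rate $\{r_t\}$ is progressively measurable with locally integrable paths and may be negative. The discounting factor is
\[
\Lambda_t:=e^{-U_t},\qquad U_t:=\int_0^t r_s\md s\;.
\]
\begin{Assumption}\label{A1}
$L$ is quasi-left-continuous, i.e.\ $L_{\theta_n}\to L_\theta$ a.s.\ on $\{\theta<\infty\}$ whenever stopping times $\theta_n$ increase to $\theta$. Moreover,
\[
\Xi_0:=\sum_{n\ge0}(1+\bar L_{n+1})\sup_{n\le t\le n+1}\Lambda_t\quad\text{is integrable.}
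\]
\end{Assumption}
A strategy for the initial capital $x\ge0$ consists of a stopping time $\tau$, at which the company closes, and of the accumulated dividends $C$. The process $C$ is adapted, non-decreasing and right-continuous with $C_{0-}=0$, and $C_t\le x+L_t$ for $t<\tau$. At $\tau$, the remaining surplus $(x+L_\tau-C_{\tau-})^+$ is paid, and nothing afterwards. Thus, the company closes at ruin at the latest. The right to close earlier does not change the value, since the company could instead pay out its surplus and stay open.

It is convenient to encode a strategy by the process
\[
K_t:=C_t-x\ \text{ for }t<\tau,\qquad K_t:=\infty\ \text{ for }t\ge\tau\;.
\]
The strategies then form the set $\mA_x$ of all adapted, non-decreasing, right-continuous $K$ such that $K_0\ge-x$ and, for every $t$, either $K_t\le L_t$ or $K_t=\infty$. The ex-dividend surplus is $X_t=(L_t-K_t)^+$. Under $K\le K'$, the strategy $K$ never holds less capital than $K'$ and does not close earlier. The return function and the value function are
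\[
J(x,K):=\E\int_{[0,\infty)}\Lambda_t\md C_t,\qquad V(x):=\sup_{K\in\mA_x}J(x,K)\;.
\]
Note that $J(y,K)=J(x,K)+y-x$ for $K\in\mA_x$ and $y\ge x$. In particular, $V(x)-x$ is non-negative and non-decreasing.

\subsection{Existence of an optimal strategy}
We cut the dividends into layers. Let $\theta_z:=\inf\{t:K_t>z\}$. For every measurable $f\ge0$,
\begin{equation}\label{layer}
\int_{[0,\infty)}f(t)\md C_t=\int_{-x}^\infty f(\theta_z)\one_{\{\theta_z<\infty,\ L_{\theta_z}\ge z\}}\md z\;.
\end{equation}
Indeed, for $z<K_{\tau-}$ we have $\theta_z<\tau$ and $L_{\theta_z}\ge K_{\theta_z}\ge z$, and these layers give the dividends before $\tau$. For the other layers $\theta_z=\tau$, and they give the final payment. For $f=\Lambda$, the integrand is bounded by $\sum_n\one_{\{z\le\bar L_{n+1}\}}\sup_{[n,n+1]}\Lambda$, whose integral is at most $(1+x)\Xi_0$.

\begin{Lemma}\label{lem:lattice}
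Let Assumption \ref{A1} hold.
\begin{itemize}
\item[(i)] If $K\in\mA_x$ and $K'\in\mA_{x'}$, then $K\wedge K'\in\mA_{x\vee x'}$ and $K\vee K'\in\mA_{x\wedge x'}$. Their dividends $\hat C$ and $\check C$, for these initial capitals, satisfy $\hat C+\check C=C+C'$.
\item[(ii)] If $K^n\in\mA_x$ is monotone in $n$, then $K_t:=\lim_{s\downarrow t}\lim_nK^n_s$ belongs to $\mA_x$, and $J(x,K)\ge\limsup_nJ(x,K^n)$.
\end{itemize}
\end{Lemma}
\begin{proof}
$\bullet$ Admissibility in (i) is clear. The layer times of $K\wedge K'$ and $K\vee K'$ are $\theta_z\vee\theta'_z$ and $\theta_z\wedge\theta'_z$. If, say, $x\ge x'$, then $\theta'_z=0$ for $z<-x'$. Now add up the formulas \eqref{layer}.

$\bullet$ In (ii), admissibility follows from the right-continuity of $L$. The times $\theta^n_z$ are monotone in $n$. On each path they converge to $\theta_z$ for all but countably many $z$. By quasi-left-continuity or right-continuity, $L_{\theta_z^n}\to L_{\theta_z}$ on $\{\theta_z<\infty\}$, for almost all $z$ and almost all paths. On $\{\theta_z=\infty\}$, we use $\Lambda_t\to0$. Hence the upper limit of the integrands in \eqref{layer} is at most the integrand of $K$, and the reverse Fatou lemma applies.
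\end{proof}

\begin{Lemma}\label{lem:exist}
Under Assumption \ref{A1}, an optimal strategy exists. More precisely, if $J(x,K^n)\to V(x)$, there is an optimal $K^*$ such that $K^*\le K$ for every strategy $K$ with $K^n\le K$ for all $n$.
\end{Lemma}
\begin{proof}
Passing to a subsequence, we assume $V(x)-J(x,K^n)\le2^{-n}$. By Lemma \ref{lem:lattice}(i), the loss $V(x)-J(x,\cdot)$ of the minimum of two strategies is at most the sum of their losses. So $\min_{n\le k\le m}K^k$ loses at most $2^{1-n}$. Let first $m\to\infty$ and then $n\to\infty$, using Lemma \ref{lem:lattice}(ii) both times.
\end{proof}

\subsection{Comparison of two interest rates}
We now consider a second rate with $r'_t\ge r_t$ for all $t$, and mark the corresponding objects by a prime. Since $\Lambda'\le\Lambda$, it also satisfies Assumption \ref{A1}.

\begin{Theorem}[Comparison Theorem]\label{thm:comp}
Let Assumption \ref{A1} hold.
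\begin{itemize}
\item[(i)] For $x\le x'$, we have $V'(x')-V'(x)\le V(x')-V(x)$.
\item[(ii)] Let $x'\le x$ and $r'_t>r_t$ for all $t$. If $K$ is optimal for the capital $x$ and the rate $r$, and $K'$ is optimal for $x'$ and $r'$, then $X'\le X$ a.s. If $L$ has a.s.\ no interval of constancy, then even $K\le K'$.
\end{itemize}
\end{Theorem}
\begin{proof}
Let $K$ and $K'$ be optimal as in (ii), but for arbitrary $x,x'$ and $r'\ge r$. Put $\nu:=\hat C-C=C'-\check C$.

$\bullet$ For a stopping time $\zeta$, consider the strategy in $\mA_{x'}$ that equals $K'$ before $\zeta$ and $K\vee K'$ from $\zeta$ on. It pays the dividends $C'$ on $[0,\zeta]$, the additional amount $(X'_\zeta-X_\zeta)^+$ at $\zeta$, and the dividends $\check C$ on $(\zeta,\infty)$. Since $K'$ is optimal,
\begin{equation}\label{tail}
\E\int_{(\zeta,\infty)}\Lambda'_t\md\nu_t\ge\E\big[\Lambda'_\zeta(X'_\zeta-X_\zeta)^+;\,\zeta<\infty\big]\;.
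\end{equation}

$\bullet$ The ratio $R:=\Lambda/\Lambda'$ is continuous and non-decreasing with $R_0=1$. With $\zeta_v:=\inf\{t:R_t>v\}$, we have $R_t=1+\int_1^\infty\one_{\{t>\zeta_v\}}\md v$. Fubini's theorem and \eqref{tail} yield
\[
\E\int\Lambda\md\nu\ge\E\int\Lambda'\md\nu+\E\int_0^\infty\Lambda'_t(X'_t-X_t)^+\md R_t\;.
\]
Using $\nu=\hat C-C$ on the left and $\nu=C'-\check C$ on the right, we obtain
\[
V(x\vee x')-V(x)\ge V'(x')-V'(x\wedge x')+\E\int_0^\infty(r'_t-r_t)\Lambda_t(X'_t-X_t)^+\md t\;.
\]
For $x\le x'$, this gives (i). For $x'\le x$, the last integral must vanish, and right-continuity gives $X'\le X$.

$\bullet$ It follows that $K\le K'$ on $[0,\tau)$, and that $K\wedge K'$ pays the same as $K$ on $[0,\tau]$. If $\tau<\tau'$, then $X'=0$ on $[\tau,\tau')$, so $K\wedge K'$ pays out the increments of $L$ on this interval. If $L$ has no interval of constancy, this is a positive amount. As $K$ is optimal, we conclude $\tau'\le\tau$ a.s.
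\end{proof}

\section{Dividend Maximization with a L\'evy Surplus}\label{sec:levy}
From now on, $(L,B)$ is a two-dimensional L\'evy process, $B$ is a standard Brownian motion, and $\{\mF_t\}$ is their augmented filtration. Thus $L=\rho B+L^\perp$, where $\rho\in\R$ and $L^\perp$ is independent of $B$. The interest rate follows
\[
\md r_t=\beta(r_t)\md t+\gamma(r_t)\md B_t,\qquad r_0=r\in I\;,
\]
where $I$ is an open interval. We write $\E_r$, $J(r,x,K)$ and $V(r,x)$ to show the initial rate. The letter $c$ denotes constants that may change from line to line.

\begin{Assumption}\label{A2}
\begin{itemize}
\item[(i)] $\E[L_1^+]<\infty$, and $L$ has unbounded variation or a non-zero drift.
\item[(ii)] $\beta$ and $\gamma$ are locally Lipschitz on $I$ and of at most linear growth, and the solutions never leave $I$.
\item[(iii)] There is a continuous function $w(r)\ge1+|r|$ such that
\[
\Xi:=\sum_{n\ge0}(1+\bar L_{n+1})\sup_{n\le t\le n+1}\Lambda_tw(r_t)\quad\text{satisfies}\quad\E_r[\Xi]\le c\,w(r),\quad r\in I\;.
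\]
\end{itemize}
\end{Assumption}
Assumption \ref{A2} is in force from now on. It implies Assumption \ref{A1} and
\begin{equation}\label{growth}
x\le V(r,x)\le c(1+x)w(r)\;.
\end{equation}
All limits under expectations below are dominated by multiples of $\Xi$. By (ii), the solutions depend continuously on $r$, locally uniformly in time and in probability. The difference of two solutions solves a linear equation, so $r<r'$ implies $r_t<r'_t$ for all $t$.

By \cite[Theorems 43.20 and 47.1]{sato}, $L_t/t$ tends to the drift as $t\downarrow0$ in the case of bounded variation, and it oscillates between $-\infty$ and $\infty$ otherwise. Hence $L$ has no interval of constancy, and we are in one of two cases:
\begin{itemize}
\item[(A)] $L$ has unbounded variation or negative drift, and $\inf\{t:L_t<0\}=0$ a.s.
\item[(B)] $L$ has bounded variation and positive drift, and a.s.\ $L_t>0$ for all small $t>0$.
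\end{itemize}

\begin{Lemma}
Given (i), conditions (ii) and (iii) hold for the following rates, where $a,\delta>0$:
\begin{itemize}
\item the OU rate $\md r_t=a(b-r_t)\md t+\delta\md B_t$ on $\R$, if $\tilde b:=b-\frac{\delta^2}{2a^2}>0$;
\item the CIR rate $\md r_t=a(b-r_t)\md t+\delta\sqrt{r_t}\md B_t$ on $(0,\infty)$, if $2ab\ge\delta^2$.
\end{itemize}
\end{Lemma}
\begin{proof}
Condition (ii) is well known. We have $\bar L_n\le|\rho|\sup_{t\le n}|B_t|+\bar L^\perp_n$ and $\E\bar L^\perp_n\le cn$. By H\"older's inequality and the independence of $L^\perp$ and $B$, it suffices to find $p>1$ and $k>0$ with
\[
\Big\|\sup_{n\le t\le n+1}\Lambda_tw(r_t)\Big\|_p\le c\,w(r)e^{-kn}\;.
\]
$\bullet$ For the OU rate, let $w(r)=(1+a)e^{|r|/a}$. Starting at $r$ instead of $0$ adds $re^{-at}$ to $r_t$, and so multiplies $\Lambda_tw(r_t)$ by at most $e^{|r|/a}$. For $r=0$, we have $U_t=bt+(\delta B_t-r_t)/a$. The variables $\sup_{[n,n+1]}(|r_t|+|B_t-B_n|)$ have exponential moments of every order, bounded in $n$. Finally, $\|e^{-bn-\delta B_n/a}\|_{q}=\exp\{-(b-q\frac{\delta^2}{2a^2})n\}$ decays for $q>1$ close to $1$.

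$\bullet$ For the CIR rate, let $w(r)=1+r$. Then $\Lambda$ is decreasing, and $\E_r\Lambda_n^4\le\E_r\Lambda_n$ decays exponentially, uniformly in $r$, by the bond price formula. Moreover, $\|\sup_{[n,n+1]}r_t\|_4\le c(1+r)$.
\end{proof}

\subsection{Properties of the value function}
\begin{Lemma}\label{lem:cont}
$V$ is continuous on $I\times[0,\infty)$. In case (A), $V(r,0)=0$.
\end{Lemma}
\begin{proof}
$\bullet$ We have
\[
|J(r,x,K)-J(r',x,K)|\le(1+x)\,\E\sum_n(1+\bar L_{n+1})\sup_{[n,n+1]}|\Lambda-\Lambda'|\;.
\]
So $J$ is continuous in $r$, uniformly in $K$ and in bounded $x$. It remains to consider the variable $x$.

$\bullet$ Let $x_n\downarrow x$, and let $K^n$ be optimal for $x_n$. By Lemma \ref{lem:lattice}(i), $K^1\vee\dots\vee K^n$ is also optimal for $x_n$. The limit of this increasing sequence lies in $\mA_x$. Lemma \ref{lem:lattice}(ii), applied in $\mA_{x_1}$, gives $V(r,x)\ge\lim V(r,x_n)$.

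$\bullet$ For left-continuity, let $K$ be optimal for $x>0$. In case (B), a company with capital $x-h$ waits until $L\ge h$ and then applies $K$ to the subsequent increments. As $h\downarrow0$, the waiting time tends to $0$ and involves no ruin. Fatou's lemma gives $V(r,x-)\ge V(r,x)$.

$\bullet$ In case (A), let $\zeta_h:=\inf\{t:L_t-K_t<h\}\le\tau$ and $\zeta:=\lim_{h\downarrow0}\zeta_h$. Quasi-left-continuity gives $L_\zeta\le K_\zeta$ on $\{\zeta<\infty\}$. Since $L$ falls below $L_\zeta$ immediately after $\zeta$, we get $\zeta=\tau$. The strategy $K+h$, closed at $\zeta_h$, lies in $\mA_{x-h}$ and pays the same as $K$ before $\zeta_h$. If $\zeta_h=\tau$, the final payments differ by at most $h$. If $\zeta_h<\tau<\infty$ for all $h$, then $L_\tau\le K_{\tau-}$, so $K$ makes no final payment. Fatou's lemma applies again. Finally, every strategy in $\mA_0$ closes at time $0$.
\end{proof}

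We set $V(r,x):=0$ for $x<0$; the extended function is upper semicontinuous. We will use the dynamic programming principle in its usual form. Conditionally on $\mF_\theta$, the part of a strategy after a stopping time $\theta$ is a strategy for the state at $\theta$. It may be replaced by an $\eps$-optimal one, so it is a.s.\ optimal if the whole strategy is. This follows from the strong Markov property and Lemma \ref{lem:cont}, by choosing strategies on a countable grid of states and rounding the surplus down. In particular, with $\sigma_x:=\inf\{t:x+L_t<0\}$,
\begin{equation}\label{super}
V(r,x)\ge\E_r\big[\Lambda_\theta V(r_\theta,x+L_\theta)\big]\quad\text{for bounded stopping times }\theta\le\sigma_x\;.
\end{equation}

\subsection{Definition of the curve $\alpha$}
The lowest level to which the surplus can be paid down without loss is
\[
\ell(r,x):=\min\{y\in[0,x]:\ V(r,x)=V(r,y)+x-y\}\;.
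\]
It is the left end of the interval containing $x$ on which the non-decreasing function $y\mapsto V(r,y)-y$ is constant. So $\ell$ is non-decreasing in $x$, and $\ell(r,\ell(r,x))=\ell(r,x)$. By Lemma \ref{lem:cont}, $\ell$ is lower semicontinuous. By Theorem \ref{thm:comp}(i), it is non-increasing in $r$. We define the Borel function
\begin{equation}\label{alpha}
\alpha(x):=\sup\{r\in I:\ \ell(r,x)=x\}\in[-\infty,\infty]\;.
\end{equation}
Then $\ell(r,x)=x$ for $r<\alpha(x)$, and $\ell(r,x)<x$ for $r>\alpha(x)$. Note that $\alpha(0)=\sup I$.

\begin{Lemma}\label{lem:nec}
If $r<\alpha(x)$, no optimal strategy pays at time $0$. If $r>\alpha(x)$, every optimal strategy does. Moreover, every optimal strategy satisfies, a.s.,
\begin{equation}\label{below}
r_t\le\alpha(X_t)\quad\text{for all }t\ge0\;.
\end{equation}
\end{Lemma}
\begin{proof}
An optimal strategy satisfies $V(r,x)\le C_0+V(r,x-C_0)$, so $x-C_0\ge\ell(r,x)$. This proves the first claim. If $r>\alpha(x)$, choose $q\in I$ with $\alpha(x)<q<r$. Some optimal strategy for $(q,x)$ has $X_0\le\ell(q,x)<x$. By Theorem \ref{thm:comp}(ii), so has every optimal strategy for $(r,x)$.

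If \eqref{below} failed, the optional section theorem would give a stopping time $\theta$, finite with positive probability, with $r_\theta>\alpha(X_\theta)$ on $\{\theta<\infty\}$. The part of the strategy after $\theta$ would be optimal for $(r_\theta,X_\theta)$ without an initial payment. This contradicts the second claim.
\end{proof}

Our target is to show that no dividends are needed beyond those enforced by \eqref{below}.

\subsection{The cost of waiting}
Fix a level $y_0>0$; in case (B), we also allow $y_0=0$. There is a non-decreasing function $\omega$ with $\omega(0+)=0$, depending on $y_0$, such that
\begin{equation}\label{omega}
\int_y^x\big(1-\E_r[\Lambda_\eps;\,\eps<\sigma_z]\big)\md z\le\eps(1+|r|)\,\omega(x-y),\qquad y_0\le y\le x,\quad\eps\le1\;.
\end{equation}
Indeed, the integrand is at most $\E_rU_\eps^++\mP[\sigma_z\le\eps]$, and $\E_rU_\eps^+\le c\eps(1+|r|)$. If $y_0>0$, splitting off the large jumps and using Doob's inequality gives
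\begin{equation}\label{ruin}
\mP[\sigma_z\le\eps]\le c(y_0)\,\eps\quad\text{for }z\ge y_0\;.
\end{equation}
In case (B), let $S_\eps$ be the total size of the downward jumps up to time $\eps$, and let $\Pi$ be the L\'evy measure of $L$. Then
\[
\int_y^x\mP[\sigma_z\le\eps]\md z\le\E[S_\eps\wedge(x-y)]\le\eps\int_{(-\infty,0)}\big(|s|\wedge(x-y)\big)\,\Pi(\mathrm ds)\;.
\]
For $\eta>0$, let $O_\eta$ be the set of all $(r,x)\in I\times[0,\infty)$ with $x-\ell(r,x)<\eta$ and, if $y_0>0$, with $x>y_0+\eta$. This set is relatively open.

\begin{Lemma}\label{lem:wait}
If $\theta$ is a bounded stopping time with $(r_t,x+L_t)\in O_\eta$ for all $t<\theta$, then
\[
V(r,x)\le\E_r\Big[\Lambda_\theta V(r_\theta,x+L_\theta)+\omega(\eta)\int_0^\theta\Lambda_t(1+|r_t|)\md t\Big]\;.
\]
\end{Lemma}
\begin{proof}
$\bullet$ For $\eps=2^{-k}$, let $V_\eps\le V$ be the value function when dividends may be paid only at multiples of $\eps$. Write $\lfloor t\rfloor$ and $\lceil t\rceil$ for rounding to this grid. Given $K$, use $K_{\lfloor t\rfloor}$ and close when $L$ falls below this process. The new strategy stays open before $\tau$. By the right-continuity of $L$, almost every layer that $K$ pays at $\theta_z$ is paid at $\lceil\theta_z\rceil$ once $\eps$ is small. So \eqref{layer} and Fatou's lemma give $V_\eps\to V$. The convergence is locally uniform, because $V_\eps$ is monotone in each variable and $V$ is continuous.

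$\bullet$ The Bellman equation in discrete time reads
\[
V_\eps(r,x)=\sup_{0\le y\le x}\{x-y+G_\eps(r,y)\},\qquad G_\eps(r,y):=\E_r\big[\Lambda_\eps V_\eps(r_\eps,y+L_\eps);\,\eps<\sigma_y\big]\;.
\]
Since $V_\eps(r,x)-x$ is non-decreasing in $x$, we have $G_\eps(r,x)-G_\eps(r,y)\ge(x-y)\E_r[\Lambda_\eps;\eps<\sigma_y]$ for $y\le x$. Summing over fine partitions of $[y,x]$ and using \eqref{omega}, we get
\begin{equation}\label{onestep}
x-y+G_\eps(r,y)\le G_\eps(r,x)+\eps(1+|r|)\,\omega(x-y),\qquad y_0\le y\le x\;.
\end{equation}

$\bullet$ Let $D\subset O_\eta$ be compact. On $D\cap\{x\ge\eta\}$, we have $V(r,x)>V(r,x-\eta)+\eta$. For small $\eps$, the same holds for $V_\eps$. So on $D$, the supremum in the Bellman equation may be restricted to $y>x-\eta$. By \eqref{onestep},
\[
V_\eps\le G_\eps+\eps(1+|r|)\,\omega(\eta)\quad\text{on }D\;.
\]
If the state stays in $D$ before $\theta$, we iterate this inequality up to the time $\lceil\theta\rceil$ and bound $V_\eps$ by $V$ there. Letting $\eps\to0$ proves the claim, by right-continuity of the paths and upper semicontinuity of $V$.

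$\bullet$ In general, take increasing compact sets $D_k\subset O_\eta$ whose relative interiors exhaust $O_\eta$. Let $\zeta_k$ be the minimum of $\theta$ and the exit time from $D_k$. By quasi-left-continuity, the states at $\zeta_k$ converge to the state at $\lim\zeta_k$. This forces $\lim\zeta_k=\theta$. Apply the previous step to $\zeta_k$ and let $k\to\infty$.
\end{proof}

\subsection{Derivation of the optimal strategy}
For $\eta>0$, let $K^\eta$ be the following strategy. Whenever the state enters the closed set $\{(r,x):x-\ell(r,x)\ge\eta\}$, the surplus is paid down to $\ell(r,x)$. Nothing else is paid, and the company closes at ruin. Every payment is at least $\eta$, so there are only finitely many in bounded time.

\begin{Lemma}\label{lem:eta}
$J(r,x,K^\eta)\to V(r,x)$ as $\eta\downarrow0$.
\end{Lemma}
\begin{proof}
In case (B), let $y_0=0$ and let $\zeta$ be the time of ruin. The surplus is then strictly negative at $\zeta$, because it would move upwards from $0$. In case (A), let $y_0>\eta$ and let $\zeta$ be the first time at which the surplus is at most $2y_0$.

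Before $\zeta$, the state lies in $O_\eta$. Each payment lowers $V$ by exactly the amount paid. We apply Lemma \ref{lem:wait} between consecutive payments up to the time $\zeta\wedge T$, and add up. By \eqref{growth} and the integrability of $\Xi$, the value remaining at time $T$ vanishes as $T\to\infty$. Hence
\[
V(r,x)-J(r,x,K^\eta)\le\omega(\eta)\,\E_r[\Xi]+\E_r\Big[\sup_t\Lambda_tV(r_t,2y_0)\Big]\;,
\]
where the last term is present in case (A) only. Let $\eta\downarrow0$. In case (A), then let $y_0\downarrow0$; the last term vanishes by Lemma \ref{lem:cont} and dominated convergence.
\end{proof}

We can now prove the main result.

\begin{Theorem}[Verification Theorem]\label{thm:main}
Let Assumption \ref{A2} hold, let $\alpha$ be given by \eqref{alpha}, and let $(r,x)\in I\times[0,\infty)$. Among the strategies satisfying
\[
r_t\le\alpha(X_t)\quad\text{for all }t\ge0
\]
there is a smallest one, $K^*$, and $K^*$ is optimal. For each $x$, it is the only optimal strategy for all but countably many $r$.
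\end{Theorem}
\begin{proof}
$\bullet$ Let $K$ satisfy \eqref{below}. Let $q<r$, and let $K^{\eta,q}$ be the strategy $K^\eta$ built from the rate process $\{q_t\}$ started at $q$. We claim that $K^{\eta,q}\le K$.

Between its payments, $K^{\eta,q}$ is constant, so the inequality is preserved. If $K^{\eta,q}$ is ruined, then $L$ falls below $K$ as well, so $K$ is closed. Now let $\theta$ be a payment time at which $K$ is still open. The surplus $y$ of $K^{\eta,q}$ before the payment is at least $X_\theta$. Since $q_\theta<r_\theta\le\alpha(X_\theta)$, the surplus after the payment is
\[
\ell(q_\theta,y)\ge\ell(q_\theta,X_\theta)=X_\theta\;.
\]
The claim follows by induction over the payment times.

$\bullet$ By Lemma \ref{lem:eta} and the uniform continuity of $J$ in $r$, there are $q_n\uparrow r$ and $\eta_n\downarrow0$ with $J(r,x,K^{\eta_n,q_n})\to V(r,x)$. Lemma \ref{lem:exist} gives an optimal $K^*$ with $K^*\le K$ for every $K$ satisfying \eqref{below}. By Lemma \ref{lem:nec}, $K^*$ itself satisfies \eqref{below}.

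$\bullet$ Let $\Theta(K):=\E\int_0^\infty e^{-t}\arctan K_t\md t$. For fixed $x$, consider the interval spanned by the values of $\Theta$ over the optimal strategies for $r$. By Theorem \ref{thm:comp}(ii), the intervals for different $r$ have disjoint interiors. So all but countably many of them are single points. For such $r$, an optimal $K$ satisfies $K\ge K^*$ by Lemma \ref{lem:nec}, and $\Theta(K)=\Theta(K^*)$. Hence $K=K^*$.
\end{proof}

The economic meaning is as follows. To each level $x$ of the surplus belongs a hurdle rate $\alpha(x)$. The company may hold the capital $x$ only while the market rate does not exceed this hurdle, and it pays no more than is needed to comply. For a fixed rate $r$, the set $\{x:\alpha(x)<r\}$ is a union of intervals, which are the familiar dividend bands. Whatever the claim distribution, these bands can only grow when the rate rises.

\section{Dividend Maximization with an Ornstein-Uhlenbeck Interest Rate}\label{sec:ou}
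In this section, $\md r_t=a(b-r_t)\md t+\delta\md B_t$ with $\tilde b>0$, and $L$ satisfies Assumption \ref{A2}(i).

\subsection{Properties of the function $\Phi$}
For $\lambda\ge0$, let
\[
\Phi_\lambda(r):=\int_0^\infty s^{\frac{\tilde b+\lambda}a-1}\exp\Big\{r\Big(s-\frac1a\Big)-\Big(b-\frac{\delta^2}{a^2}\Big)s-\frac{\delta^2s^2}{4a}\Big\}\md s\;.
\]
This function is strictly convex and tends to $\infty$ at both ends. Let $r^*_\lambda$ be its minimum point, and put
\[
u_\lambda(r):=\frac{\Phi_\lambda(r\wedge r^*_\lambda)}{\Phi_\lambda(r^*_\lambda)}\ge1\;.
\]
We omit the index if $\lambda=0$. A threshold of the type of $r^*$ appears in \cite{eis18}, for a deterministic income without ruin. Let $H_q$ be the first time at which $r_t=q$.

\begin{Lemma}\label{lem:phi}
\begin{itemize}
\item[(i)] $r^*>0$, and $r^*_\lambda$ is differentiable in $\lambda$ with a negative derivative.
\item[(ii)] $e^{-\lambda t}\Lambda_tu_\lambda(r_t)$ is a supermartingale, and $\E_r\Lambda_{H_q}=\Phi(r)/\Phi(q)$ for $r<q$.
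\item[(iii)] $V(r,x)\le xu(r)+\E_r[\Xi]$, and $V(r,x)/x\to u(r)$ as $x\to\infty$.
\end{itemize}
\end{Lemma}
\begin{proof}
$\bullet$ Integration by parts in $s$ gives
\[
\frac{\delta^2}2\Phi_\lambda''+a(b-r)\Phi_\lambda'=(r+\lambda)\Phi_\lambda\;.
\]
At the minimum point, this shows $r^*_\lambda+\lambda>0$. Since $\Phi'_\lambda(r^*_\lambda)=0$, the derivative $\partial_\lambda\Phi'_\lambda$ at this point is obtained by inserting the positive factor $(s-1/a)\ln(as)/a$ into the integral. The implicit function theorem yields (i).

$\bullet$ The function $u_\lambda$ is $C^1$ and piecewise $C^2$. It solves the above equation for $r<r^*_\lambda$, and it equals $1$ for $r>r^*_\lambda$, where $r+\lambda>0$. It\^o's formula gives the supermartingale property. Since $\Phi(r)\le ce^{-r/a}$ for $r\le q$, the local martingale $\Lambda_t\Phi(r_t)$ is bounded by $c\,\Xi$ up to $H_q$. This proves (ii).

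$\bullet$ In \eqref{layer}, each layer $z\in(-x,0)$ yields at most $u(r)$ by (ii). The layers $z>0$ together yield at most $\E_r[\Xi]$. For the lower bound, pay everything at the first time $r_t\ge r^*$, and use Fatou's lemma.
\end{proof}

\subsection{Properties of the curve $\alpha$}
\begin{Theorem}\label{thm:limit}
For an OU rate with $\tilde b>0$ and every $L$ satisfying Assumption \ref{A2}(i), the curve $\alpha$ is finite on $(0,\infty)$, and
\[
\lim_{x\to\infty}\alpha(x)=r^*\;.
\]
\end{Theorem}
\begin{proof}
$\bullet$ \emph{Upper limit.} Let $q>r^*$, and suppose $\alpha(x)>q$ for some $x>3$. Start at $((r^*+q)/2,\,x+1)$. Let $\theta$ be the first time at which $t=1$, $|L_t|\ge1$ or $r_t\notin(r^*,q)$. Before $\theta$, the surplus lies in $(x,x+2)$, and $\ell\ge x$ because $\ell(r_t,x)=x$. So Lemma \ref{lem:wait} applies with $y_0=1$ and $\eta=2$. For $r\ge r^*$ and $y\ge0$, Lemma \ref{lem:phi}(iii) gives $V(r,y)\le V(r^*,y)\le y+c$. Hence
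\[
x+1\le(x+1)\,\E\Lambda_\theta+c\;.
\]
Here $c$ and $\E\Lambda_\theta$ do not depend on $x$, and $\E\Lambda_\theta<1$ since $r^*>0$. So $x$ is bounded.

$\bullet$ \emph{Lower limit.} Let $r<q<r^*$, and let $\tau$ be the closing time of an optimal strategy for $(r,y)$. On $\{\tau\le H_q\}$, every layer has $\theta_z\le H_q$, and so $u(r_{\theta_z})\ge u(q)>1$. By Lemma \ref{lem:phi}(ii), each layer $z\in(-y,0)$ yields at most
\[
u(r)-(u(q)-1)\,\E_r\Big[\min_{t\le H_q}\Lambda_t;\ \tau\le H_q\Big]\;.
\]
As $V(r,y)/y\to u(r)$, it follows that $\mP[\tau\le H_q]\to0$ for $y\to\infty$. A company with capital $y+h$ can pay the same dividends, and in addition $h$ at time $H_q$ if $H_q<\tau$. Therefore,
\[
\frac{V(r,y+h)-V(r,y)}h\ge\E_r[\Lambda_{H_q};\,H_q<\tau]\longrightarrow\frac{\Phi(r)}{\Phi(q)}>1\qquad(y\to\infty)\;,
\]
uniformly in $h>0$. Thus $\ell(r,x)=x$, and $\alpha(x)\ge r$, for all large $x$.

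$\bullet$ \emph{Finiteness from above.} Suppose $\alpha(x)=\infty$. Let $y_0=x/2$, and choose $\eta<x/2$ with $2\omega(\eta)<x$. Start at $(r,x+\eta/2)$ with $r>1$, and stop when $t=1$, $|L_t|\ge\eta/2$ or $r_t=1$. Since $\int_0^\theta\Lambda_t(1+r_t)\md t\le2$, Lemma \ref{lem:wait} gives
\[
x\le\E_r\big[\Lambda_\theta V(1,x+\eta+\bar L_1)\big]+2\omega(\eta)\;.
\]
The expectation vanishes as $r\to\infty$, a contradiction.

$\bullet$ \emph{Finiteness from below.} Choose $t>0$ such that $E:=\{\sup_{s\le t}|L_s|\le x/8\}$ has positive probability. A company with capital $x$ can copy the optimal dividends for the capital $x/2$ and, on $E$, pay another $x/4$ at time $t$. As $\E_r[\Lambda_t;E]\to\infty$ for $r\to-\infty$, we get $y:=\ell(r,x)>x/2$ for all sufficiently negative $r$.

Suppose $y<x$ for such an $r<0$. With $y_0=x/4$ and $\eta<x/4$, we have $(r,y)\in O_\eta$. Let $\theta$ be the minimum of $\eps$ and the first time $s$ at which $(r_s,y+L_s)\notin O_\eta$ or $r_s=r/2$. By \eqref{super} for $x$ and Lemma \ref{lem:wait} for $y$,
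\[
x-y=V(r,x)-V(r,y)\ge(x-y)\,\E_r[\Lambda_\theta;\,y+L_\theta\ge0]-\omega(\eta)\,\E_r\int_0^\theta\Lambda_s(1+|r_s|)\md s\;.
\]
By \eqref{ruin}, the first expectation is at least $1+\eps(|r|/2-c(y_0))-o(\eps)$. Dividing by $\eps$ and letting first $\eps\downarrow0$ and then $\eta\downarrow0$, we obtain $|r|\le2c(y_0)$. Hence $\ell(r,x)=x$ for all sufficiently negative $r$.
\end{proof}

A very well capitalized company therefore retains its capital for $r<r^*$ and pays for $r>r^*$, whatever its claims are. Since $r^*>0$, it also waits at small positive rates, because the rate may turn negative.

\subsection{The case of exponential claims}
A barrier strategy pays out whatever exceeds a level that depends on the current rate. For a constant rate and exponential claims, such a strategy is optimal \cite{gerber}. Under an OU rate, this is no longer true.

\begin{Theorem}\label{thm:nobarrier}
Fix an OU rate with $\tilde b>0$ and a number $\kappa\in(0,1)$. Let $Y_1,Y_2,\dots$ be i.i.d.\ positive random variables with mean $1$ and a bounded density, for instance exponential ones. Let
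\[
L_t=t-m\sum_{i=1}^{N_t}Y_i\;,
\]
where $N$ is a Poisson process with intensity $\lambda=\kappa/m$, and $N$, $(Y_i)$ and $B$ are independent. If $m$ is large enough, then $\alpha(1)<r^*$, and no barrier strategy is optimal for all initial states.
\end{Theorem}
\begin{proof}
We take $y_0=0$. Since $\bar L_t\le t$ and $\lambda\le1$ for $m\ge1$, the constant in \eqref{growth} and the function $\omega$ can be chosen independently of $m$. Let $T_1$ be the time of the first claim, and let $F:=[r^*_{\lambda/2},r^*]$. By Lemma \ref{lem:phi}(i), the length of $F$ is of exact order $1/m$, and $F\subset[r^*/2,r^*]$ for large $m$.

$\bullet$ We first show that, uniformly in $r\in F$ and $y\in[0,1]$,
\begin{equation}\label{incr}
V(r,y+1)-V(r,y)\le1+o(m^{-2})\;.
\end{equation}
Let $K$ be optimal for $(r,y+1)$. A company with capital $y$ can use $K\vee(-y)$ before $T_1$, since $L_t\ge0$ there, and continue $\eps$-optimally from $T_1$ on. Before $T_1$, it misses only the layers $z\in(-y-1,-y)$, and its surplus is smaller by
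\[
d_t=\int_{-y-1}^{-y}\one_{\{t<\theta_z\}}\md z\;.
\]
The claim density is at most $c/m$, and $X_t\le2+t$. So a claim at time $t$ leaves an expected difference in value of at most
\[
\frac cm\int_0^\infty\big(V(r_t,X_t-s)-V(r_t,X_t-d_t-s)\big)\md s\le\frac cm\,d_t\,V(r_t,2+t)\le\frac{d_tQ_t}m\;,
\]
where $Q_t:=c(1+t)w(r_t)$. By the compensation formula, the left side of \eqref{incr} is at most
\[
\int_{-y-1}^{-y}\E_r\Big[\Lambda_{\theta_z}\one_{\{\theta_z<T_1\}}+\frac\lambda m\int_0^{\theta_z\wedge T_1}\Lambda_tQ_t\md t\Big]\md z\;.
\]
We use $Q_t/m\le\frac12+(Q_t/m)\one_{\{Q_t>m/2\}}$. By Lemma \ref{lem:phi}(ii) and $u_{\lambda/2}\ge1$, the process
\[
\Lambda_tu_{\lambda/2}(r_t)\one_{\{t<T_1\}}+\frac\lambda2\int_0^{t\wedge T_1}\Lambda_s\md s
\]
is a supermartingale. It starts at $u_{\lambda/2}(r)=1$. The remaining term is at most
\[
\kappa m^{-2}\,\E_r\int_0^\infty\Lambda_tQ_t\one_{\{Q_t>m/2\}}\md t=o(m^{-2})\;.
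\]
This is uniform in $r\in[0,r^*]$, as one sees by comparing with the rate started at $0$. So \eqref{incr} holds.

$\bullet$ Suppose $\alpha(1)\ge r^*$. Fix $\eta\le1$ with $(1+r^*)\omega(\eta)\le r^*/4$, and let $r$ be the midpoint of $F$. Let $\theta$ be the minimum of $T_1$, $\eta/2$ and the exit time of the rate from the interior of $F$. Put $A:=\E_r\int_0^\theta\Lambda_t\md t$. Before $\theta$, we have $\ell(r_t,1+t)\ge1$. So Lemma \ref{lem:wait} for the capital $1$ and \eqref{super} for the capital $0$ give
\[
1\le V(r,1)-V(r,0)\le\E_r\big[\Lambda_\theta\big(V(r_\theta,1+L_\theta)-V(r_\theta,L_\theta)\big)\big]+\frac{r^*}4A\;.
\]
On $\{\theta<T_1\}$, we use \eqref{incr}. On $\{\theta=T_1\}$, the difference is at most $V(0,2)\le c$, and $\E_r[\Lambda_\theta;\theta=T_1]=\lambda A$. Therefore,
\[
\frac{r^*}2A\le\E_r\int_0^\theta r_t\Lambda_t\md t=1-\E_r\Lambda_\theta\le o(m^{-2})+\Big(c\lambda+\frac{r^*}4\Big)A\;.
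\]
This means $A=o(m^{-2})$. However, the OU process needs a time of order $m^{-2}$ to leave an interval of length of order $1/m$ from its midpoint. So $A\ge c\,m^{-2}$ with $c>0$, a contradiction for large $m$.

$\bullet$ Let $\alpha(1)<r<r^*$. By Lemma \ref{lem:nec} and Theorem \ref{thm:limit}, every optimal strategy pays at time $0$ if $x=1$, and none does if $x$ is large. A barrier strategy that pays at $x=1$ also pays at every larger $x$.
\end{proof}

The reason is that a small company is ruined by almost every claim and then loses its retained capital. For this company, the claim intensity acts like additional discounting. A large company survives the claims and can afford to wait for negative rates. At rates slightly below $r^*$, the small company therefore pays dividends while the large one does not.

\end{document}
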